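# Cooling Constants for the Euclidean Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

By a theorem of Hajek, annealing with temperatures $c/\log(k+1)$ converges to the global minima exactly when $c$ is at least the depth $d^*$ of the deepest nonglobal local minimum. For maximum matching, $d^*\le 1$ at every problem size. We determine how far this independence of size extends to tours of $n$ cities in the unit cube of fixed dimension $\nu\ge2$. With 2-opt moves, $d^*\le 6$ in the plane, and in dimension $\nu$ the worst case has order $n^{1-2/\nu}$. The lower bound holds for every symmetric, irreducible neighbor system that is chosen before the cities are placed and has at most $e^{\alpha n}$ neighbors per tour, where $\alpha=\alpha(\nu)>0$. This size restriction is sharp up to the value of $\alpha$: some system of size $e^{O(n)}$ has no nonglobal local minimum for any placement.

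## 1. Introduction

Let $\mathcal S$ be the set of *tours*, or undirected Hamiltonian cycles, on cities $1,\dots,n$, where $n\ge4$. A *placement* assigns distinct points of $\mathbb R^\nu$ to the cities, and $V(x)$ is then the length of tour $x$. A *neighbor system* $N$ gives each tour $x$ a set $N(x)\subset\mathcal S$. Throughout, neighbor systems are symmetric and irreducible, so they make $\mathcal S$ a connected undirected graph. The *size* of $N$ is $\max_x|N(x)|$.

A *2-opt move* reverses a stretch of consecutive cities. An *exchange* reverses a stretch of two cities. These moves define systems of size at most $n^2$ and $n$, respectively. A tour is *2-optimal* if no 2-opt move shortens it.

At step $k$, the annealing chain in state $X_k=x$ proposes a tour $y$ from a fixed distribution with support $N(x)$. It accepts $y$ with probability $\exp(-[V(y)-V(x)]^+/T_k)$.

We use the terminology of Hajek [7]. A tour is *reachable at height $E$* from another if the two are joined by a path of moves along which $V\le E$. A tour $x$ is a *local minimum* if no shorter tour is reachable from it at height $V(x)$. If such an $x$ is not optimal, its *depth* is the least $h$ for which a shorter tour is reachable at height $V(x)+h$. Let $d^*$ be the largest of these depths, or zero if there are none.

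Symmetric systems are weakly reversible, so Theorem 1(c) of [7] applies. For positive $T_k$ decreasing to zero, it states that $P[X_k\text{ is optimal}]\to1$ if and only if $\sum_k\exp(-d^*/T_k)=\infty$. For the schedule

$$T_k=c/\log(k+1),\qquad c>0, \tag{1.1}$$

the condition is $c\ge d^*$.

For a given landscape this cannot be improved. The only freedom left is to make $d^*$ small by a good choice of moves. Example 2 of [7] shows that for maximum matching the simplest moves give $d^*\le1$ on all graphs. We ask whether any choice of moves does as well for the traveling salesman problem, to which Černý [4] and Kirkpatrick et al. [11] applied annealing when they introduced it. We put the cities in the unit cube, so that a 2-opt move, like a matching move, changes the cost by a bounded amount.

**THEOREM 1.** *Fix $\nu\ge2$. There are positive constants $\alpha$, $A$ and $n_0$, depending only on $\nu$, for which the following hold whenever $n\ge n_0$.*

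(a) *If $N$ contains all exchanges, then $d^*\le An^{1-2/\nu}$ for every placement in $[0,1]^\nu$. If $\nu=2$ and $N$ contains all 2-opt moves, then $d^*\le6$ for every such placement, and this holds for all $n\ge4$.*

(b) *If $N$ has size at most $e^{\alpha n}$, then $d^*\ge\alpha n^{1-2/\nu}$ for some placement in $[0,1]^\nu$. For that placement, the same bound holds for every neighbor system whose moves either belong to $N$ or replace at most $\alpha n$ edges.*

(c) *There is a neighbor system of size at most $e^{An}$ such that $d^*=0$ for every placement in $\mathbb R^\nu$.*

(d) (From (a), (b) and Hajek's theorem.) *Let $N$ contain all exchanges and have size at most $e^{\alpha n}$. The least $c$ for which* (1.1) *gives convergence to the optimal tours, for every placement in $[0,1]^\nu$, lies between $\alpha n^{1-2/\nu}$ and $An^{1-2/\nu}$.*

**REMARKS.** (1) With 2-opt moves, the single schedule $6/\log(k+1)$ therefore serves all instances in the unit square. In the three-dimensional cube no schedule of the form (1.1) serves all instances, and no subexponential system of moves fixed in advance changes this. The theorem concerns worst-case placements and gives no bound on running time.

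(2) The second sentence of (b) allows moves that depend on the placement, such as moves built from lists of nearest cities. Some limit on such moves is needed, since otherwise every tour could be made a neighbor of an optimal one.

(3) Kern [10] studied depth as a parameter of combinatorial problems, including the difficulty of computing it. Chandra, Karloff and Tovey [5] proved that 2-optimal tours in the cube have length $O(n^{1-1/\nu})$. We know of no earlier upper bound on $d^*$ below that scale, and of no earlier lower bound growing with $n$ in fixed dimension. Manthey and van Rhijn [13] study the schedule (1.1) for independent random edge lengths.

(4) For arbitrary distances, Papadimitriou and Steiglitz [15] constructed nonoptimal tours that can be improved only by replacing a fixed fraction of their edges. Also for arbitrary distances, Savage, Weiner and Bagchi [16] showed that a fixed neighbor system with no nonglobal local minima has size $n^{\Omega(n)}$. Parts (b) and (c) show that in fixed dimension the correct size is $e^{\Theta(n)}$. Part (b) also shows how deep the local minima must be for smaller systems.

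(5) Several of our tools are borrowed.

- Lemma 2.1(a) is Kotzig's theorem on Euler circuits [1].
- Patching along a boundary, and shifted dissections, come from Karp [9] and Arora [2].
- Pairing a hybrid of two states with the complementary hybrid is an idea of Jerrum and Sinclair [8].
- Chains of cities serve as forced edges in [14].
- Lemma 3.1 is the packing argument of [5].
- Section 5 combines a separator argument of the kind used in [3] and [12] with the counting principle of [6].

We prove the versions that we need.

**EXAMPLE.** Put five cities at the corners and center of a $1\times\frac34$ rectangle. Two tours have length $15/4$, and the other ten have length at least $4$. The two short tours differ in three edges, so they are not 2-opt neighbors. A slight displacement of the center breaks the tie. Hence the best constant for 2-opt moves in the unit square lies between $1/4$ and $6$.

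Section 2 gives a general bound on the barrier between a tour and an optimal tour, and §3 deduces part (a). Part (b) is proved in §4 and part (c) in §5. The letter $C$ denotes positive constants that depend only on $\nu$ and may change from line to line.

## 2. Sweeping one tour into another

Fix a placement. Graphs in this section are finite multigraphs whose vertices are points of $\mathbb R^\nu$. The total edge length of $G$ is $|G|$, and in a sum of graphs the multiplicities add.

Attach to each city a distinguished loop of length zero. A *network* is a connected graph with even degrees that contains each of these loops once. An Euler circuit of a network $G$ meets the loops in some cyclic order, and we say that $G$ *carries* the resulting tour. By the triangle inequality, that tour has length at most $|G|$.

Let $x$ be a tour and $y$ an optimal tour. Subdivide the edges of both into segments, called *pieces*, and list all the pieces in some order $f_1,\dots,f_r$. A *wall* for $f_i$ is a connected graph whose vertices include

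1. both ends of $f_i$;
2. every point that is an end of some $f_j$ with $j<i$ and also of some $f_l$ with $l>i$;
3. at least one vertex of each of the two subdivided tours.

**THEOREM 2.** *If every piece has a wall of length at most $w$, then $y$ is reachable from $x$ by 2-opt moves at height $V(x)+6w$.*

The proof rests on the following lemma.

**LEMMA 2.1.** (a) *Any two tours carried by a network $G$ are joined by 2-opt moves at height $|G|$.*

(b) *If $G\subset G'$ are networks, then every tour carried by $G$ is carried by $G'$.*

**PROOF.** Reversing a closed subtrail of an Euler circuit gives another Euler circuit. The tour either undergoes a 2-opt move or is unchanged. For (a), it suffices to turn one circuit into another by such reversals.

Start both circuits at the same vertex. Suppose that they agree along an initial trail $P$ ending at $v$, and that only the second continues along the edge $e$, from $v$ to $v'$. If the first circuit later traverses $e$ from $v'$ to $v$, reverse its portion from the end of $P$ through $e$. This lengthens the agreement.

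Otherwise the first circuit is $PQR$, where $Q$ is a nonempty closed trail at $v$ and $R$ begins with $e$. Let $z$ be the vertex from which the second circuit first takes an edge of $Q$. It arrives at $z$ by an edge of $R$, so $R$ passes through $z$ after traversing $e$. Split $Q=Q_1Q_2$ and $R=R_1R_2$ at $z$, with $e$ in $R_1$. Reversing the closed trail $Q_2R_1$ preserves $P$ and reverses $e$, which returns us to the previous case. This proves (a).

For (b), the edges of $G'$ outside $G$ form a graph with even degrees, and each of its components meets $G$. Splice Euler circuits of these components into a circuit of $G$. The order of the distinguished loops is unchanged. ∎

**PROOF OF THEOREM 2.** Let $W_i$ be a wall for $f_i$ with $|W_i|\le w$. For $0\le i\le r$, let $H_i$ consist of the distinguished loops, the pieces of $y$ among $f_1,\dots,f_i$, and the pieces of $x$ among $f_{i+1},\dots,f_r$. Then $H_0$ and $H_r$ are networks carrying $x$ and $y$.

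Fix $i$, and fix $j\in\{i,i+1\}$ with $1\le j\le r$. Call an end of a piece *early* if all pieces ending there have index at most $i$, *late* if all have index greater than $i$, and *mixed* otherwise. Mixed vertices belong to $W_j$. At an early vertex $H_i$ has the same edges as $H_r$, and at a late vertex it has the same edges as $H_0$. So all odd vertices of $H_i+W_j$ belong to $W_j$.

A component of $H_i$ without a mixed vertex is entirely early or entirely late. It then equals $H_r$ or $H_0$, and meets $W_j$ by property 3. Hence $H_i+W_j$ is connected.

Pair its odd vertices by paths in $W_j$, and add a second copy of each edge used by an odd number of these paths. The result is a network $G_{i,j}$ with

$$H_i+W_j\subset G_{i,j}\subset H_i+2W_j. \tag{2.1}$$

The same construction applies to the graph $H_i'$ obtained by interchanging the roles of $x$ and $y$. It yields a tour of length at most $|H_i'|+2w$. Since $y$ is optimal, $V(y)\le|H_i'|+2w$. But $|H_i|+|H_i'|=V(x)+V(y)$, so

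$$|H_i|\le V(x)+2w. \tag{2.2}$$

Now consider the sequence of networks

$$H_0,\ G_{0,1},\ G_{1,1},\ G_{1,2},\ G_{2,2},\ \dots,\ G_{r,r},\ H_r .$$

We claim that any two consecutive terms lie in a common network of length at most $V(x)+6w$. At the two ends this follows from $H_0\subset G_{0,1}$ and $H_r\subset G_{r,r}$. Any other consecutive pair can be written, in some order, as $G_{i,j}$ and $G_{i',j'}$ with $H_{i'}\subset H_i$. By (2.1), $G_{i,j}+2W_{j'}$ is a network containing both, and by (2.2) its length is at most $V(x)+6w$. Lemma 2.1 completes the proof. ∎

## 3. Upper bound on the depth

**3.1. The plane.** Let the cities lie in the unit square, and let $\delta>0$. After a slight rotation they have distinct first coordinates and lie in a horizontal strip of height $1+\delta$. Draw vertical lines at most $\delta$ apart, including one through each city. Cut the edges of $x$ and $y$ at these lines, and list the pieces slab by slab from left to right.

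The slab containing $f_i$ holds at most $2n$ pieces, with at least one from each tour. Every point required by properties 1 and 2 is an end of one of these pieces. Take the segment of height $1+\delta$ on the left side of the slab, and add a horizontal spur to each end lying on the right side. Suitably subdivided, this is a wall of length at most $1+\delta+2n\delta$.

Apply Theorem 2 and let $\delta\to0$. Since $\mathcal S$ is finite, $y$ is reachable from $x$ by 2-opt moves at height $V(x)+6$. This proves the second assertion of Theorem 1(a).

**3.2. Higher dimensions.** The next lemma holds for all $\nu\ge2$ and is used again in §5.

**LEMMA 3.1.** *Let $F$ be a set of at most $k$ edges of a 2-optimal tour, each with an end in a given ball of radius $s$. Then*

$$\sum_{e\in F}\min(1,|e|/s)\le Ck^{1-1/\nu}.$$

*In particular, a 2-optimal tour in the unit cube has length at most $Cn^{1-1/\nu}$.*

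**PROOF.** Orient the tour. Divide the unit sphere into $C$ sets of diameter at most one, and classify the edges by direction. Let $a\to a'$ and $b\to b'$ be distinct edges of the same class, with lengths $\ell\ge\ell'$. Then

$$|a'-b'|\le|a-b|+(\ell-\ell')+\ell'.$$

By 2-optimality, $\ell+\ell'\le|a-b|+|a'-b'|$; for consecutive edges this is an identity. Therefore $|a-b|\ge\ell'/2$.

A comparison of volumes now shows that, for $0<t\le1$, at most $Ct^{-\nu}$ edges of length at least $ts$ begin in the ball. Reversing the orientation gives the same bound for edges that end there. The sum is thus at most $\int_0^1\min(k,Ct^{-\nu})\,dt\le Ck^{1-1/\nu}$. For the last assertion take $s=\sqrt\nu$. ∎

Let $\nu\ge3$ and $\gamma=(\nu-2)/(\nu-1)$. Among any $k\ge2$ points in a $(\nu-1)$-dimensional cube of side $s$, two are within $Csk^{-1/(\nu-1)}$ of each other. Joining them, discarding one and repeating gives a spanning tree of length at most

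$$Csk^{\gamma}. \tag{3.1}$$

Every tour leads to a 2-optimal tour by moves that shorten it. So let $x$ be 2-optimal and $y$ optimal. By Lemma 3.1, $L=V(x)+V(y)$ is at most $Cn^{1-1/\nu}$.

Choose $\xi$ uniformly in $[0,1]^\nu$, and dissect $[0,2]^\nu-\xi$ dyadically. Cubes of level $j$ have side $s_j=2^{1-j}$. Stop at a level $J\ge1$ so fine that no cube of that side can hold two cities, and call the cubes of level $J$ *leaves*. Almost surely no city lies on a hyperplane of the dissection.

For $j\ge1$, let $k_j$ be the number of points at which edges of $x$ or $y$ meet the hyperplanes of the level $j$ grid. Then $Ek_j\le\nu L/s_j$. By Jensen's inequality we can fix $\xi$ so that

$$\sum_{j=1}^J s_jk_j^\gamma\le(\nu L)^\gamma\sum_{j\ge1}s_j^{1-\gamma}\le Cn^{1-2/\nu}. \tag{3.2}$$

Cut the edges at the hyperplanes of level $J$, and list the pieces leaf by leaf in depth-first order. Suppose that $f_i$ lies in the leaf $Q_J$, with ancestors $Q_0\supset\dots\supset Q_{J-1}$. Let $v$ be a point required by property 1 or 2.

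If $v$ is an end of a piece in $Q_J$, then it lies on the boundary of $Q_J$ or is the one city inside. Otherwise $v$ belongs to a leaf listed before $Q_J$ and to a leaf listed after it. The smallest common ancestor of those two leaves is an ancestor of $Q_J$, and $v$ belongs to two of its children. So, apart from at most one city, each required point lies on a facet of a child of $Q_{j-1}$ for some $1\le j\le J$.

For a given $j$ there are at most $2\nu2^\nu$ such facets, and each contains at most $k_j$ required points. Span those points on each facet by a tree as in (3.1). Join each tree to a fixed end of $f_i$ by a segment, which has length at most $Cs_j$ because $f_i\subset Q_{j-1}$. Join city 1, and the city in $Q_J$ if there is one, to the same end.

This gives a wall of length at most $C(1+\sum_js_jk_j^\gamma)$. By (3.2) and Theorem 2, an optimal tour is reachable from every tour $x$ by 2-opt moves at height $V(x)+Cn^{1-2/\nu}$. By §3.1 this holds for $\nu=2$ as well.

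**3.3. Exchanges suffice.** Suppose that a 2-opt move reverses the stretch $c_1,\dots,c_l$ of a tour $z$. Let $z_j$ be the tour in which only $c_1,\dots,c_j$ is reversed. It differs from $z$ in at most two edges, so $V(z_j)\le V(z)+2\sqrt\nu$.

Pass from $z_j$ to $z_{j+1}$ by moving $c_{j+1}$ backward one exchange at a time. Each intermediate tour arises from $z_j$ by deleting one city and reinserting it, which costs at most $2\sqrt\nu$. So replacing 2-opt moves by exchanges raises the height of a path by at most $4\sqrt\nu$. This completes the proof of Theorem 1(a). ∎

## 4. Lower bound on the depth

We build a lattice of $m^\nu$ two-state junctions. A tour may not contain a short cycle, and this will force neighboring junctions to switch together. A passage between the two shortest tours must then create of order $m^{\nu-1}$ defects, each costing order $1/m$ after rescaling. A random choice of the placement prevents a fixed neighbor system from jumping over this barrier.

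**4.1. Construction of the placements.** Let $m\ge4$ be even, $\Lambda=\{1,\dots,m\}^\nu$ and $M=m^\nu$. Let $e_1,\dots,e_\nu$ be the unit vectors. For $u\in\Lambda$, *junction* $u$ is the flat rectangle

$$\{u+se_1+te_2:\ |s|\le\tfrac12,\ |t|\le\tfrac14\}.$$

Left and right refer to $e_1$; upper and lower refer to $e_2$. Junctions that differ only in the first coordinate form a *row*.

Junctions are connected by polygonal arcs called *wires*. Some wires form the *backbone*, and the others come in pairs called *ribbons*. We first specify the wires outside the interiors of the rectangles.

(i) Five wires cross the common side of $u$ and $u+e_1$, at $t=0,\pm\frac1{16},\pm\frac18$. The middle one belongs to the backbone. The two above it form a ribbon that is *upper* at both junctions. The two below form a ribbon that is *lower* at both.

(ii) Fix numbers $-\frac12<\sigma_3<\dots<\sigma_{2\nu}<\frac12$. If $j\ge2$ and $u,u+e_j\in\Lambda$, a ribbon runs along the two segments

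$$\text{from}\quad u+\sigma_ie_1+\tfrac14e_2\quad\text{to}\quad u+e_j+\sigma_ie_1-\tfrac14e_2,\qquad i=2j-1,\,2j.$$

It is upper at $u$ and lower at $u+e_j$.

(iii) List the rows along a Hamiltonian path of the grid $\{1,\dots,m\}^{\nu-1}$. Join consecutive rows by backbone wires, alternately at the right and at the left, beginning at the right. Such a wire prolongs the axes of the two rows to first coordinate $m+1$ or $0$, and connects them there by a unit segment. The number of rows is even, so the left ends of the first and last rows remain free. Prolong these to first coordinate $-1$, and join them by a shortest lattice path in that hyperplane.

The backbone now has $M$ wires and passes through all junctions in a single cycle. The arcs just described are disjoint. For those in (ii), the first coordinate determines $i$, and distinct lattice translates of one segment do not meet.

Call the points where wires reach a rectangle its *ports*. In cyclic order they are the left backbone port, the ports of the upper ribbons in consecutive pairs, the right backbone port, and the ports of the lower ribbons in consecutive pairs. Their number $q$ is even and at least six.

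In each rectangle take a small regular $q$-gon centered at $u$. Center equal balls at its vertices, each touching its two neighbors, and call them the *necklace* of $u$. Continue the wires from the ports to the centers of these balls by disjoint simple polygonal arcs inside the rectangle, preserving the cyclic order. Each arc is to meet the necklace only along a radius of its own ball. Use the same drawing at all junctions with the same arrangement of ports.

Next we cover the wires by balls. Cut them into straight segments at their bends and ports, and cut the wires in (iii) also at all lattice points. Up to translation, only finitely many local configurations occur, and they come from a list that does not depend on $m$.

Center a ball of small fixed radius at each cut point. Choose the radius so that these balls are disjoint from one another and from the necklaces, and each meets only the two segments ending at its center. The uncovered parts of the segments are then at distances bounded below from one another, and from all balls except those at their own ends. Fill each uncovered part with $K$ or $K+1$ equal balls whose diameters tile it. If $K=K(\nu)$ is large, two balls touch exactly when they are consecutive on a wire or a necklace. Every other pair is separated by a gap of at least $\eta=\eta(\nu)>0$.

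The cities are the centers of all the balls.

It remains to say where $K+1$ balls are used. Designate one uncovered part in each wire. Let $\omega$ assign a bit to each ribbon; there are at least $M$ ribbons. The bit selects which of the two wires gets an extra ball in its designated part. If all other parts get $K$ balls, the number of cities is

$$n_m=\kappa M+O(m^{\nu-1}),$$

where $\kappa=\kappa(\nu)>0$, and it does not depend on $\omega$. Given a large $n$, take the largest even $m$ with $n_m\le n$. Then $n-n_m\le M$, and we give an extra ball to each of $n-n_m$ fixed backbone wires. There are now exactly $n$ cities, and $M\le n\le CM$.

Let $G_\omega$ be the contact graph of the balls, and let $b_\omega(x)$ be the number of edges of the tour $x$ outside $G_\omega$. If $V_0$ is twice the sum of the radii, then

$$V(x)\ge V_0+\eta\,b_\omega(x),\qquad\text{and}\qquad V(x)=V_0\ \text{ if }b_\omega(x)=0. \tag{4.1}$$

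**4.2. Short tours have two phases.** A necklace is an even cycle of $G_\omega$, so it has two perfect matchings. An edge joining the two ends of a ribbon in one necklace is said to *cap* the ribbon. The matching that we call *up* caps all lower ribbons and no upper ones. The other, called *down*, caps all upper ribbons and no lower ones.

Let $x^+$ consist of all wire edges, the up matching at junctions with $u_1$ even, and the down matching at junctions with $u_1$ odd. Define $x^-_\omega$ in the same way with up and down interchanged.

Both are tours. Indeed, by (i) and (ii), each ribbon is capped at exactly one end, so it acts as a path between its two necklace cities at the other end. At each junction, these paths and the matching lead from one backbone wire to the other, through all the ribbons not capped there. The backbone joins the junctions into one cycle.

Write $\rho(x,y)$ for the number of edges of $x$ not in $y$. This is a metric on tours, and

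$$\rho(x^+,x^-_\omega)\ge3M. \tag{4.2}$$

**LEMMA 4.1.** *There is a constant $C_0=C_0(\nu)\ge1$ such that every tour $x$ satisfies*

$$\min\{\rho(x,x^+),\rho(x,x^-_\omega)\}\le C_0\,m\,b_\omega(x).$$

**PROOF.** Put $b=b_\omega(x)$. Call a city *faulty* if it is an end of an edge of $x$ outside $G_\omega$. Call a junction *clean* if there is no faulty city in its necklace or in the interior of its wires. At most $4b$ junctions are unclean.

Interior cities of wires have degree two in $G_\omega$. So $x$ contains all the wires of a clean junction, and its edges in the necklace form a perfect matching. Give a clean junction the sign $+$ if this matching agrees with $x^+$, and the sign $-$ otherwise. Give unclean junctions the sign $+$.

No ribbon between clean junctions is capped at both ends, since it would then form a cycle that omits other cities. This has two consequences.

First, suppose that $u$ and $u+e_1$ are clean. If both were up, the lower ribbon between them would be capped twice. If both were down, the upper one would be. So one is up and the other down, and their signs agree.

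Second, let $j\ge2$, and let $u'$ be next to $u$ in its row. Suppose that $u$, $u'$, $u+e_j$ and $u'+e_j$ are clean. By the first consequence, one of $u,u'$ is down; call it $v$. It caps the ribbon leading to $v+e_j$, so $v+e_j$ is also down. Thus $v$ and $v+e_j$ have the same sign. By the first consequence again, all four signs agree.

Hence a lattice edge with unequal signs has an unclean junction within distance one of an end. There are at most $Cb$ such edges.

Let $B$ be the smaller sign class. Join each point of $B$ to each point outside $B$ by the lattice path that corrects the coordinates in order. Each path uses an edge with unequal signs, and no edge lies on more than $m^{\nu+1}$ paths. Therefore $|B|M/2\le Cbm^{\nu+1}$, which gives $|B|\le Cmb$.

Compare $x$ with whichever of $x^+$ and $x^-_\omega$ has the other sign. That tour contains every wire edge. So an edge of $x$ missing from it lies outside $G_\omega$, or in the necklace of an unclean junction, or in the necklace of a junction in $B$. There are at most $Cmb$ such edges. ∎

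**4.3. Hiding the second phase.** Number the cities in their order along $x^+$, in a fixed direction, starting from the left backbone city in the necklace of $(1,\dots,1)$. Then $x^+$ is the same element of $\mathcal S$ for all $\omega$.

**LEMMA 4.2.** (a) *The graph $\Gamma=\bigcup_\omega G_\omega$ on $\{1,\dots,n\}$ has at most $5n$ edges.*

(b) *If $\omega$ is uniformly random, then for each $y\in\mathcal S$,*

$$P[\rho(y,x^-_\omega)\le M/8]\le e^{-M/8}.$$

**PROOF.** The tour $x^+$ runs out along one wire of a ribbon, across the cap, and back along the other wire. So each ribbon occupies a block of consecutive numbers that does not depend on $\omega$. Changing its bit shifts the cap by one place within the block.

Each necklace city thus has at most two possible numbers, and each of the at most $n$ necklace edges has at most four possible numberings. All wire edges belong to $x^+$. This proves (a).

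Suppose that $\omega$ and $\omega'$ differ at some ribbon. The pair of numbers that caps this ribbon in $x^+$ under $\omega'$ is a wire edge under $\omega$. That pair belongs to $x^-_\omega$ but not to $x^-_{\omega'}$. So $\rho(x^-_\omega,x^-_{\omega'})$ is at least the Hamming distance between $\omega$ and $\omega'$.

If the event in (b) is nonempty, fix $\omega'$ in it. Every $\omega$ in the event is within Hamming distance $M/4$ of $\omega'$. There are at least $M$ bits, so Hoeffding's inequality gives (b). ∎

**4.4. Proof of Theorem 1(b).** For $0<\theta\le1/8$, let $\mathcal A$ be the set of tours $x$ that satisfy $\rho(x,x^+)\le\theta M$ and have at most $m^{\nu-1}$ edges outside $\Gamma$. This set does not depend on $\omega$.

A tour in $\mathcal A$ is determined by its symmetric difference with $x^+$. That difference consists of at most $2\theta M$ edges of $\Gamma$ and at most $m^{\nu-1}$ other edges. Since $n\le CM$, we can fix $\theta=\theta(\nu)$ so small that, for large $n$,

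$$|\mathcal A|\le\Big(\frac{5en}{2\theta M}\Big)^{2\theta M}n^{2m^{\nu-1}}\le e^{M/32}.$$

Take $\alpha$ so small that $\alpha n\le M/32$, and let $N$ have size at most $e^{\alpha n}$. At most $e^{M/16}$ tours are $N$-neighbors of members of $\mathcal A$. By Lemma 4.2(b), there is an $\omega$ for which none of them is within distance $M/8$ of $x^-_\omega$. Fix this $\omega$.

Put $\epsilon=\theta/C_0$, and call a tour *low* if $b_\omega(x)\le\epsilon m^{\nu-1}$. By Lemma 4.1, each low tour is within distance $\theta M$ of $x^+$ or of $x^-_\omega$. Those of the first kind belong to $\mathcal A$, so no move of $N$ joins the two kinds. By (4.2), neither does any move that replaces at most $\alpha n$ edges.

Consider any neighbor system made of such moves. Every path from $x^+$ to $x^-_\omega$ contains a tour that is not low. By (4.1), that tour has length greater than $V_0+\eta\epsilon m^{\nu-1}$, whereas both ends of the path have length $V_0$.

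Shrink the placement by the factor $2m$ and translate it into the interior of the unit cube. Write $V_1=V_0/(2m)$ and $h=\eta\epsilon m^{\nu-2}/8$. Every path from $x^+$ to $x^-_\omega$ now rises above $V_1+4h$.

Finally, perturb the cities so that each tour length changes by less than $h$ and all tour lengths become distinct. To see that this is possible, let $x\ne y$. The function $V(x)-V(y)$ is analytic on the connected open set of placements. It is not identically zero, because its continuous extension fails to be differentiable where just the two ends of an edge of $x\setminus y$ coincide. Its zero set therefore has measure zero.

After the perturbation, $x^+$ and $x^-_\omega$ have length less than $V_1+h$ and are not joined at height $V_1+3h$. So at least one of them cannot reach the unique optimal tour at that height. The shortest tour that it can reach at that height is a nonglobal local minimum of depth greater than $2h$. Since $n\le Cm^\nu$, we have $2h\ge\alpha n^{1-2/\nu}$ if $\alpha$ is small enough. ∎

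## 5. A neighbor system with depth zero

Declare distinct tours $x$ and $y$ to be neighbors if they differ by a 2-opt move, or if there is some placement in $\mathbb R^\nu$ for which both are 2-optimal. This system is symmetric and irreducible, and it depends only on $n$ and $\nu$.

For any placement, a nonoptimal tour either is shortened by a 2-opt move, or is 2-optimal and hence a neighbor of every optimal tour. So $d^*=0$. To prove Theorem 1(c), we must bound the size of the system.

Take two tours that are 2-optimal for a common placement of any number of cities, and color their edges red and blue. A *pattern of order $k$* is the isomorphism type of the colored multigraph that they induce on some $k$ of the cities. Let $g(k)$ be the number of patterns of order $k$.

**LEMMA 5.1.** $g(k)\le e^{Ck}$.

**PROOF.** Choose an integer $\mu=\mu(\nu)$ such that every ball of radius $2s$ can be covered by $\mu$ balls of radius $s/2$. Let $k>2\mu$, and consider $k$ cities realizing a given pattern. Take a smallest closed ball containing at least $k/(2\mu)$ of them. Its radius $s$ is positive. By minimality, the concentric ball of radius $2s$ contains fewer than $k/2$ of them.

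Split the $k$ cities by a concentric sphere whose radius is uniform in $[s,2s]$. An edge $e$ can join the two parts only if it has an end in the ball of radius $2s$, and then it does so with probability at most $\min(1,|e|/s)$. Apply Lemma 3.1 to each color. It shows that, for some radius, at most $Ck^{1-1/\nu}$ edges join the two parts.

The pattern is determined by the patterns of the two parts and a list of these edges. There are at most $k^2$ choices for each edge with its color. With $\beta=1-1/(2\nu)$, we obtain a constant $C_1=C_1(\nu)$ such that

$$\log g(k)\le\max_{k/(2\mu)\le j\le k/2}\big[\log g(j)+\log g(k-j)\big]+C_1k^\beta. \tag{5.1}$$

For $j$ in this range, $j^\beta+(k-j)^\beta\ge(1+\delta)k^\beta$ with $\delta=\delta(\nu)>0$. Put $\phi(k)=\log g(k)+C_1k^\beta/\delta$. By (5.1), for each $k>2\mu$ there is a $j$ with $1\le j<k$ and $\phi(k)\le\phi(j)+\phi(k-j)$. Induction gives $\phi(k)/k\le\max_{j\le2\mu}\phi(j)/j$, which depends only on $\nu$. ∎

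Fix a tour $x$. A tour $y$ that is 2-optimal together with $x$ is determined by a pattern of order $n$ and one of the $2n$ isomorphisms from its red cycle onto $x$. Hence

$$|N(x)|\le n^2+2n\,g(n)\le e^{An}$$

for a suitable $A=A(\nu)$. This proves part (c) and completes the proof of Theorem 1. ∎
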